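# A one-step estimate for composite schemes over equilibrium problems and variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be a real Hilbert space. Suppose that a monotone equilibrium problem and a maximal monotone variational inclusion on $H$, each with an inverse strongly monotone term, have a nonempty set $\Omega$ of common solutions. Yao, Kang, Cho and Liou gave an implicit and an explicit scheme for finding $p\in\Omega$ such that

$$\langle (F-\gamma f)p,\,y-p\rangle\ge 0,\quad \forall y\in\Omega. \tag{A}$$

Here $F$ is bounded, linear and strongly positive with coefficient $\rho$, $f$ is a $\tau$-contraction, $\gamma>0$ and $\gamma\tau<\rho$.

We give a short proof of both of their strong convergence theorems. It rests on one inequality for a single small step, valid at every point of $H$, from which each theorem follows in a few lines. The proof needs no preliminary bound on the iterates, no asymptotic regularity, no weak cluster points of the iterates and no auxiliary lemma on real sequences.

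**MSC:** 47J20; 47J25; 47H05; 47H09

**Keywords:** variational inequality; equilibrium problem; variational inclusion; hybrid steepest descent method; Hilbert space

## 1 Introduction

When the feasible set of a variational inequality is itself the solution set of other problems, its projection is rarely available. One then works with a nonexpansive mapping whose fixed points are the feasible points. For problem (A), Yao, Kang, Cho and Liou [1] took

$$T=J_{R,\lambda}(I-\lambda A)S_\mu(I-\mu B),\qquad G=F-\gamma f,$$

in the notation recalled below, and studied the *implicit scheme* and the *explicit scheme*

$$x_t=(I-tG)Tx_t,\qquad x_{n+1}=(I-\alpha_nG)Tx_n. \tag{1.1}$$

Their Theorems 3.3 and 3.6 assert that both converge strongly to the solution $p$ of (A). The second theorem assumes $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\alpha_{n+1}\to1$.

Schemes of this kind go back to Browder [2] and Halpern [3]. The explicit one is Yamada's hybrid steepest descent method [4], which Xu and Kim [5] treated under the ratio condition. That condition is known to be unnecessary for strongly quasi-nonexpansive mappings with a suitable regularity property; see [6–10]. In particular, once the standard properties of $T$ are verified, the explicit theorem is a case of the results in [10, Section 6.2].

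The shortest proofs known to us follow the orbit. They bound the iterates, show that $x_n-Tx_n\to0$ at least along selected indices, and derive a limit inequality from weak cluster points. They then conclude with a sequence lemma, such as those of Xu [11], Maingé [12] or Saejung and Yotkaew [13]. The net receives its own argument. One can also reduce the explicit scheme to Halpern's [14], but the convergence of the latter must then be proved.

In this paper, we replace these stages by one estimate. Under Conditions 3.1–3.4 below, for each $\varepsilon>0$ and all sufficiently small $t\ge0$,

$$\|(I-tG)Tx-p\|^2\le(1-\eta t)\|x-p\|^2+2\varepsilon t,\quad\forall x\in H, \tag{1.2}$$

where $\eta=\rho-\gamma\tau$. Substituting $x=x_t$ proves the implicit theorem, and iterating proves the explicit one.

The reason for (1.2) is geometric. The step $I-tG$ makes the required progress except on a closed ball that misses $\Omega$, where it may lose $O(t)$. If $Tx$ lies in that ball, then $T$ has already gained an amount independent of $t$.

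Uniform progress away from the fixed point set is also the idea behind the shrinking conditions of Yamada and Ogura [6] and of Cegielski and Zalas [8]. Those are extra hypotheses, which can fail in infinite dimensions (see [15, Section 2.2]). We need such progress only on a ball, where it is automatic. Our contribution is the proof through (1.2), given in Lemma 2.4(2). The other lemmas are known, and we prove them so that nothing is assumed from [1].

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $\operatorname{Fix}(T)$ is the fixed point set of $T$. For $\kappa>0$, a mapping $D:H\to H$ is *$\kappa$-strongly monotone*, respectively *$\kappa$-inverse strongly monotone*, if, for all $x,y\in H$,

$$\langle Dx-Dy,x-y\rangle\ge\kappa\|x-y\|^2,\quad\text{respectively}\quad\langle Dx-Dy,x-y\rangle\ge\kappa\|Dx-Dy\|^2.$$

For $R:H\to2^H$ and $A:H\to H$, the solution set of the *variational inclusion* $0\in Ax+Rx$ is written $I(A,R)$.

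Besides Banach's contraction principle, we use the following textbook facts [16].

- Closed balls in $H$ are weakly sequentially compact.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. Moreover, $p=P_Cx$ if and only if $p\in C$ and $\langle x-p,y-p\rangle\le0$ for all $y\in C$.
- A lower semi-continuous convex function $H\to\mathbb R$ has a subgradient at every point.
- (Minty's theorem.) If $N$ is maximal monotone and $s>0$, then $J=J_{N,s}=(I+sN)^{-1}$ is single-valued and defined on all of $H$, and $\|Jx-Jy\|^2\le\langle Jx-Jy,x-y\rangle$.

Let $\varphi:H\to\mathbb R$ be convex and lower semi-continuous, and let $\Theta:H\times H\to\mathbb R$ satisfy, for all $x,y\in H$:

(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$;

(H3) $\Theta(\cdot,y)$ is weakly upper semi-continuous;

(H4) $\Theta(x,\cdot)$ is convex and lower semi-continuous.

Put $g(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)$. Given $B:H\to H$, let $EP$ be the set of solutions $x$ of the *equilibrium problem*

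$$g(x,y)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in H. \tag{2.1}$$

For $\mu>0$, let $S_\mu x$ denote the solution $z$ of

$$g(z,y)+\frac1\mu\langle y-z,z-x\rangle\ge0,\quad\forall y\in H. \tag{2.2}$$

The first lemma shows that $S_\mu$ is well defined and that (2.1) is a variational inclusion. For this correspondence, see [17, 18].

**Lemma 2.1** *There is a maximal monotone operator $N$ such that $S_\mu=J_{N,\mu}$ and $EP=I(B,N)$.*

*Proof* Let
$$Nx=\{v\in H: g(x,y)\ge\langle v,y-x\rangle\ \text{for all } y\in H\}.$$
This is the subdifferential of $g(x,\cdot)$ at $x$, so it is nonempty. By (H2), $N$ is monotone.

To prove maximality, suppose that $\langle v-w,u-z\rangle\ge0$ whenever $v\in Nu$. Given $y\in H$ and $s\in(0,1)$, take $u=z+s(y-z)$ and $v\in Nu$. Then

$$g(u,y)\ge(1-s)\langle v,y-z\rangle\ge(1-s)\langle w,y-z\rangle .$$

Since $g(\cdot,y)$ is upper semi-continuous, letting $s\to0$ gives $w\in Nz$.

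Finally, (2.2) says that $(x-z)/\mu\in Nz$, and (2.1) says that $-Bx\in Nx$. □

The next lemma is the usual calculation for averaged mappings (see [16]).

**Lemma 2.2** *For $i=1,2$, let $N_i$ be maximal monotone, let $D_i$ be $\kappa_i$-inverse strongly monotone, and let $U_i=J_{N_i,s_i}(I-s_iD_i)$ with $0<s_i<2\kappa_i$. Suppose that $Z=I(D_1,N_1)\cap I(D_2,N_2)$ is nonempty. Then $T=U_2U_1$ is nonexpansive, $\operatorname{Fix}(T)=Z$, and there is $c>0$ such that*

$$\|Tx-q\|^2\le\|x-q\|^2-c\|x-Tx\|^2,\quad\forall x\in H,\ q\in\operatorname{Fix}(T). \tag{2.3}$$

*Proof* Omit the index $i$ for the moment, and put $e=(x-y)-(Ux-Uy)$ and $b=Dx-Dy$. The resolvent inequality gives

$$\langle Ux-Uy,e\rangle\ge s\langle x-y-e,b\rangle\ge s\bigl(\kappa\|b\|^2-\|e\|\|b\|\bigr)\ge-\frac{s}{4\kappa}\|e\|^2.$$

Expanding $\|x-y\|^2=\|(Ux-Uy)+e\|^2$, we get

$$\|x-y\|^2-\|Ux-Uy\|^2\ge\Bigl(1-\frac{s}{2\kappa}\Bigr)\|e\|^2. \tag{2.4}$$

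Thus $U_1$, $U_2$ and $T$ are nonexpansive. By the definition of the resolvent, $\operatorname{Fix}(U_i)=I(D_i,N_i)$, so $Z\subset\operatorname{Fix}(T)$.

Let $2c=\min_i\bigl(1-s_i/(2\kappa_i)\bigr)$. For $q\in Z$, two applications of (2.4) yield

$$\|x-q\|^2-\|Tx-q\|^2\ge2c\bigl(\|x-U_1x\|^2+\|U_1x-Tx\|^2\bigr)\ge c\|x-Tx\|^2 .$$

If $Tx=x$, the middle expression vanishes, so $U_1x=x$ and $U_2x=x$. Hence $\operatorname{Fix}(T)=Z$, and (2.3) follows. □

The following is a form of Browder's demiclosedness principle, proved by Opial's argument [19].

**Lemma 2.3** *If $T:H\to H$ is nonexpansive and has no fixed point in a closed ball $K$, then $\inf_{y\in K}\|y-Ty\|>0$.*

*Proof* Otherwise, there are $u_k\in K$ with $\|u_k-Tu_k\|\to0$ that converge weakly to some $v\in K$. Then

$$\begin{aligned}\|v-Tv\|^2+2\langle u_k-v,v-Tv\rangle&=\|u_k-Tv\|^2-\|u_k-v\|^2\\&\le\bigl(\|u_k-Tu_k\|+\|u_k-v\|\bigr)^2-\|u_k-v\|^2\to0 .\end{aligned}$$

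Hence $Tv=v$, a contradiction. □

We now come to the one-step estimate.

**Lemma 2.4** *Let $T:H\to H$ be nonexpansive, have a fixed point and satisfy (2.3) for some $c>0$. Let $G:H\to H$ be $\eta$-strongly monotone and $L$-Lipschitz, where $0<\eta\le L$. Put $t_0=\eta/(4L^2)$ and $W_t=(I-tG)T$.*

(1) *$W_t$ is a contraction for $0<t\le t_0$, and exactly one $p\in\operatorname{Fix}(T)$ satisfies*

$$\langle Gp,y-p\rangle\ge0,\quad\forall y\in\operatorname{Fix}(T). \tag{2.5}$$

(2) *For every $\varepsilon>0$, there is $\delta\in(0,t_0]$ such that*

$$\|W_tx-p\|^2\le(1-\eta t)\|x-p\|^2+2\varepsilon t,\quad\forall x\in H,\ t\in[0,\delta]. \tag{2.6}$$

*Proof* (1) For $0<t\le t_0$, we have $\eta t\le1/4$ and

$$\|(I-tG)x-(I-tG)y\|^2\le(1-2\eta t+L^2t^2)\|x-y\|^2\le(1-\eta t)\|x-y\|^2 .$$

So $I-tG$ and $W_t$ are contractions. The set

$$\operatorname{Fix}(T)=\bigcap_{x\in H}\{v:\|Tx-v\|^2\le\|x-v\|^2\}$$

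is closed and convex, since each inequality is affine in $v$. The solutions of (2.5) are the fixed points of the contraction $P_{\operatorname{Fix}(T)}(I-t_0G)$, so there is exactly one.

(2) Put $m=2\|Gp\|^2/\eta$ and

$$h(y)=2\langle Gp,p-y\rangle-\frac\eta2\|y-p\|^2=m-\frac\eta2\Bigl\|y-p+\frac2\eta Gp\Bigr\|^2 .$$

The hypotheses on $G$ give

$$\langle Gy,y-p\rangle\ge\eta\|y-p\|^2+\langle Gp,y-p\rangle,\qquad\|Gy\|^2\le2L^2\|y-p\|^2+2\|Gp\|^2 .$$

For $0\le t\le t_0$, we have $2L^2t\le\eta/2$. Expanding the square therefore yields

$$\|y-tGy-p\|^2\le(1-\eta t)\|y-p\|^2+t\,h(y)+2t^2\|Gp\|^2,\quad\forall y\in H. \tag{2.7}$$

The set $K=\{y:h(y)\ge\varepsilon\}$ is empty or a closed ball, possibly of radius zero. It contains no fixed point of $T$, because $h\le0$ on $\operatorname{Fix}(T)$ by (2.5). By Lemma 2.3, there is $d>0$ such that $\|y-Ty\|\ge d$ for all $y\in K$.

If $Tx\in K$, then $\|x-Tx\|\ge\|Tx-T^2x\|\ge d$ and $h(Tx)\le m$. If $Tx\notin K$, then $h(Tx)<\varepsilon$. Thus

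$$h(Tx)\le\varepsilon+\frac m{d^2}\|x-Tx\|^2,\quad\forall x\in H. \tag{2.8}$$

Take $y=Tx$ in (2.7), and use (2.3), (2.8) and $1-\eta t\ge1/2$:

$$\|W_tx-p\|^2\le(1-\eta t)\|x-p\|^2-\Bigl(\frac c2-\frac{tm}{d^2}\Bigr)\|x-Tx\|^2+\varepsilon t+2t^2\|Gp\|^2 .$$

This gives (2.6) for any $\delta\in(0,t_0]$ with $2\delta m\le cd^2$ and $2\delta\|Gp\|^2\le\varepsilon$. □

## 3 Main results

The following conditions are in force throughout this section.

**Condition 3.1** The function $\varphi:H\to\mathbb R$ is convex and lower semi-continuous, $\Theta$ satisfies (H1)–(H4), and $R:H\to2^H$ is maximal monotone.

**Condition 3.2** The operator $F:H\to H$ is bounded and linear, with $\langle Fx,x\rangle\ge\rho\|x\|^2$ for all $x$. The mapping $f:H\to H$ is $\tau$-Lipschitz with $0\le\tau<1$, and $\gamma>0$ satisfies $\gamma\tau<\rho$.

**Condition 3.3** The mappings $A,B:H\to H$ are inverse strongly monotone with constants $\alpha$ and $\beta$, respectively. Moreover, $0<\lambda<2\alpha$ and $0<\mu<2\beta$.

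**Condition 3.4** $\Omega=EP\cap I(A,R)\ne\emptyset$.

These are the assumptions of [1], without its coercivity condition (H5) and its restriction $\rho<1$. A set $C$ appears in formula (2.1) and Condition 3.3 of [1]. We read it as $H$, as the definition of $S_\mu$ and the proofs there require.

Put

$$T=J_{R,\lambda}(I-\lambda A)S_\mu(I-\mu B),\quad G=F-\gamma f,\quad\eta=\rho-\gamma\tau,\quad L=\max\{\eta,\|F\|+\gamma\tau\}.$$

By Lemmas 2.1 and 2.2, $T$ is nonexpansive, satisfies (2.3) and has $\operatorname{Fix}(T)=\Omega$. By Condition 3.2, $G$ is $\eta$-strongly monotone and $L$-Lipschitz. Hence Lemma 2.4 applies, with $t_0=\eta/(4L^2)$. In particular, (A) has a unique solution $p\in\Omega$.

We begin with the implicit scheme.

**Algorithm 3.1** For $t>0$, let $x_t$ be a solution, when one exists, of

$$x_t=\bigl[I-t(F-\gamma f)\bigr]J_{R,\lambda}(I-\lambda A)S_\mu(I-\mu B)x_t. \tag{3.1}$$

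**Remark 3.2** Equation (3.1) reads $x_t=W_tx_t$. By Lemma 2.4(1), it has exactly one solution for every $t\in(0,t_0]$.

**Theorem 3.3** *Under Conditions 3.1–3.4, the solutions $x_t$ of (3.1) converge strongly, as $t\to0^+$, to the unique solution $p\in\Omega$ of (A).*

*Proof* Given $\varepsilon>0$, take $\delta$ from Lemma 2.4(2). For $0<t\le\delta$, inequality (2.6) at $x=x_t$ becomes

$$\|x_t-p\|^2\le(1-\eta t)\|x_t-p\|^2+2\varepsilon t,$$

that is, $\|x_t-p\|^2\le2\varepsilon/\eta$. □

**Remark 3.4** In [1, Remark 3.2], the net is said to exist for every $t\in(0,1/\eta)$. This is false in general. Take $H=\mathbb R$, let $\Theta,\varphi,B,R$ be zero, and set

$$A=I,\quad\alpha=\beta=\mu=\gamma=1,\quad\lambda=\tfrac32,\quad F=\tfrac35I,\quad f(y)=1-\tfrac25y .$$

All the assumptions of [1] hold, with $\eta=1/5$, $Tx=-x/2$ and $Gy=y-1$. For $t=3$, equation (3.1) becomes $x_t=x_t+3$. This does not affect the convergence assertion, which concerns only small $t$.

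The same estimate handles the explicit scheme.

**Algorithm 3.5** Given $x_0\in H$ and $\{\alpha_n\}\subset[0,1]$, put

$$x_{n+1}=\bigl[I-\alpha_n(F-\gamma f)\bigr]J_{R,\lambda}(I-\lambda A)S_\mu(I-\mu B)x_n,\quad n\ge0. \tag{3.2}$$

**Theorem 3.6** *Under Conditions 3.1–3.4, if $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$, then the sequence (3.2) converges strongly to the unique solution $p\in\Omega$ of (A).*

*Proof* Given $\varepsilon>0$, take $\delta$ from Lemma 2.4(2), and choose $n_0$ such that $\alpha_n\le\delta$ for $n\ge n_0$. Put $a_n=\|x_n-p\|^2-2\varepsilon/\eta$. For $n\ge n_0$, inequality (2.6) says that $a_{n+1}\le(1-\eta\alpha_n)a_n$. Since $0<1-\eta\alpha_n\le e^{-\eta\alpha_n}$ for these $n$,

$$a_n\le|a_{n_0}|\exp\Bigl(-\eta\sum_{k=n_0}^{n-1}\alpha_k\Bigr)\to0 .$$

Thus $\limsup_{n\to\infty}\|x_n-p\|^2\le2\varepsilon/\eta$ for every $\varepsilon>0$. □
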